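# Locally Optimal Decisions from Probabilistic Models: Tight Gaps for Intersection-over-Union

Claude

*Autonomous unpublished manuscript*

## Abstract

Given per-pixel beliefs, a decision for the mean intersection-over-union (IoU) score can be found by local search on a ratio-of-expectations objective. Experiments have suggested that this objective is easy to optimize. We determine, up to constant factors, how bad its local optima can be. Suppose there are $K$ classes, each of expected size at least one pixel, whose expected sizes differ by a factor of at most $R$. We construct beliefs, with $K$ growing with $R$, on which greedy search and Nowozin's algorithm with any fixed block size never leave their MAP initialization. That labeling scores $O(R^{-1/2})$, while the optimum scores $1-O(R^{-1/2})$. Larger moves help only to a limited extent. Among instances with optimum at least $2/5$, the worst labeling that cannot be improved by relabeling any $r$ classes scores $\Theta(1/R+r/K)$. For the IoU loss, the worst ratio to the optimum over all $K$ is $\Theta(R^{1/2})$ for moves of boundedly many pixels, and $\Theta(R^{1/3})$ for swaps among any fixed number $r\ge2$ of classes. It is constant for exact two-class swaps started from MAP, and for expansion-shrink moves. Our examples also defeat local search on the exact expected IoU under independent beliefs.

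## 1. Introduction

A probabilistic vision system first forms beliefs about a scene and then commits to a decision. When the decision is judged by pixel accuracy, the second step is easy: take the most probable label at every pixel. We call this the MAP labeling. When it is judged by mean intersection-over-union, all pixels are coupled and the second step becomes a combinatorial problem.

Nowozin [7] studied this problem for independent beliefs. He replaced each expected ratio by a ratio of expectations and compared two local search methods for the resulting objective. The greedy method of Tarlow and Adams [10] changes one pixel at a time. Nowozin's own method starts from MAP and repeatedly redistributes a block of $M=2000$ pixels between two classes. The two performed almost identically. He took this as a sign that the objective has few local optima, and left an explanation open.

In this work we ask what such methods can guarantee, and how much larger blocks or more classes per move could add. Table 1 gives the answer in terms of the number $K$ of classes and the class imbalance $R$. Here $F$ is the objective value of a local optimum and $F^*$ is the global maximum.

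| Moves | Lowest $F$ when $F^*\ge 2/5$ | Largest $\frac{1-F}{1-F^*}$, any start | Largest $\frac{1-F}{1-F^*}$, MAP start |
|---|---|---|---|
| at most $M$ pixels | $\Theta(1/R+1/K)$ | $\Theta(R^{1/2})$ | $\Theta(R^{1/2})$ |
| 2-swap | $\Theta(1/R+1/K)$ | $\Theta(R^{1/3})$ | $\Theta(1)$, with exact steps |
| $r$-swap, $r\ge3$ | $\Theta(1/R+r/K)$ | $\Theta(R^{1/3})$ | not determined |
| expansion-shrink | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |

Table 1. Worst local optima over instances of imbalance at most $R$ in which every class has expected size at least one pixel. The last two columns are also worst cases over $K$, for fixed $M$ and $r$. All hidden constants are absolute.

### 1.1. Prior Work

The objective and the two algorithms come from [7, 10]. Dai and Li [3] give an optimal ranking rule for binary segmentation under independence. Wang and Dai [11] treat non-overlapping classes by a greedy resolution of overlaps, which they note need not be globally optimal. Schultheis et al. [9] apply block coordinate ascent to similar approximations of macro-averaged scores and obtain locally optimal predictions. We know of no earlier bound, in either direction, on the quality of local optima of the multiclass IoU objective.

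Swap and expansion moves are due to Boykov, Veksler and Zabih [2]. For metric pairwise energies, they show that expansions have an approximation guarantee and swaps do not. Schmidt and Alahari [8] combine the two into expansion-shrink moves.

We borrow several ideas. Our basic identity is Dinkelbach's linearization of a ratio [4]. Averaging over test moves is the standard way to bound a locality gap [1]. Charging each pixel its share of its owner's score is the supporting-price argument from combinatorial auctions [5]. Lipton et al. [6] observed that optimizing F1 can greatly over-predict a rare class, and over-predicted classes drive both of our examples.

**Contributions.** 1. We construct beliefs on which a MAP labeling with score near zero is a strict local optimum for all small moves, although the optimum is near one (Proposition 3). 2. We construct beliefs that defeat swaps among many classes together with all expansions (Propositions 4 and 5). 3. We prove guarantees that match both constructions (Propositions 7 and 8), and show that expansion-shrink moves remove the dependence on $K$ and $R$ (Proposition 9). All proofs are in the supplementary materials that follow the references.

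## 2. Problem and Move Families

Let $\mathcal V$ be a set of $n$ pixels, and let $p_i$ be a distribution over $K\ge2$ classes for each $i\in\mathcal V$. Write $q_i(k)=1-p_i(k)$, and let $p_k(B)$ and $q_k(B)$ be the sums of $p_i(k)$ and $q_i(k)$ over $i\in B$. The expected size of class $k$ is $\gamma_k=p_k(\mathcal V)$. **We assume $\gamma_k\ge1$ throughout.** The *imbalance* is $\max_k\gamma_k/\min_k\gamma_k$, and $R$ always denotes an upper bound on it.

**Problem 1** (IoU Decision; Problem 6 of [7])**.** For $B\subseteq\mathcal V$ put
$$D_k(B)=\gamma_k+q_k(B),\qquad f_k(B)=\frac{p_k(B)}{D_k(B)}.$$
Find a labeling $y$, with label sets $A_k=\{i:y_i=k\}$, that maximizes
$$F(y)=\frac1K\sum_{k=1}^K f_k(A_k).\tag{1}$$

We call $F$ the *score* and $1-F$ the *loss*, and write $F^*$ for the maximum score.

**Definition 2** (Moves)**.**

- An *$M$-pixel move* changes at most $M$ labels.
- An *$r$-swap*, for $2\le r\le K$, selects $r$ classes and redistributes their pixels among them arbitrarily.
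- An *expansion* selects a class $\alpha$ and gives it any additional pixels.
- An *expansion-shrink move* selects classes $\alpha\neq\beta$. Any pixel may change to $\alpha$, and any pixel labeled $\alpha$ may change to $\beta$.
- A move is *$r$-limited* if every class either loses no pixel or receives pixels from at most $r-1$ other classes.

A labeling is a *local optimum* for a family of moves if no move in the family increases $F$. It is a *trap* if every nontrivial move strictly decreases $F$, even when moves may split pixels fractionally among classes.

All $r$-swaps and all expansions are $r$-limited. A local optimum for $r$-swaps is one for 2-swaps, and hence for 1-pixel moves.

Algorithm 2 of [7] solves a fractional relaxation of each two-class subproblem and rounds the solution. Every feasible point of that relaxation is both a fractional $M$-pixel move and a fractional 2-swap. The algorithm therefore never leaves a trap for either family, whatever its random choices.

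### 2.1. Gains and Inflation

Given a labeling, abbreviate $f_k=f_k(A_k)$ and $D_k=D_k(A_k)$. Define
$$g_k(i)=p_i(k)-f_k\,q_i(k),\qquad \rho_k=D_k/\gamma_k .$$
We call $g_k(i)/D_k$ the *rate* of class $k$ at pixel $i$, and $\rho_k\ge1$ the *inflation* of class $k$. Let $g_k(B)$ be the sum of $g_k$ over $B$. Substitution gives
$$g_k(A_k)=f_k\gamma_k,\qquad f_k(B)-f_k=\frac{g_k(B)-g_k(A_k)}{D_k(B)}.\tag{2}$$
We also use the elementary bounds
$$f_k\le\frac1{\rho_k},\qquad D_k(B)\ge|B|,\qquad f_k(B')\ge\frac{p_k(B')}{D_k(B)}\quad(B'\subseteq B).\tag{3}$$
All of these hold for fractional sets as well.

An inflated class has small rates. It gains little by acquiring a few good pixels or by shedding a few bad ones, although doing both at scale may raise its score almost to one.

## 3. Constructions

Our instances are unions of regions of rational volume. At *resolution* $m$, a region of volume $x$ consists of $mx$ pixels with identical beliefs. We take $m$ to be a sufficiently large common multiple of the denominators, and measure sums over pixels in units of $m$. Scores and imbalance do not depend on this unit. Probabilities that are not listed are zero.

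### 3.1. A Trap for Small Moves

Fix an integer $t\ge1$. Take $N=4t^3$ *small* classes $k$ and $b=16t^2$ *large* classes $l$, and put $\delta=1/b$.

| Region | Volume | Beliefs | Label in $y$ |
|---|---|---|---|
| $P_k$ | $1$ | $1$ on $k$ | $k$ |
| $J_k$ | $4t$ | $\delta$ on $k$; $(1-\delta)/b$ on each large class | $k$ |
| $P_l$ | $t^2$ | $1$ on $l$ | $l$ |

Table 2. The first construction.

Each small class is burdened with an ambiguous region $J_k$. Handing all of these regions to one large class costs little. Handing over a few pixels, however, costs the recipient more than it helps the donor.

**Proposition 3.** *For every $t$ and $M$, at sufficiently high resolution, the instance of Table 2 has imbalance at most $2t^2$. The labeling $y$ is its unique MAP labeling and is a trap for $M$-pixel moves. Moreover,*
$$F(y)\le 5/t,\qquad F^*\ge1-5/t .$$

Taking $t=\lfloor\sqrt{R/2}\rfloor$ gives a loss ratio of $\Omega(R^{1/2})$. Both algorithms compared in [7], started from MAP, return $y$ unchanged.

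### 3.2. A Trap for Swaps

A single unrestricted swap rescues a small class in Table 2. To defeat swaps, we take away the good pixels of a class and scatter them over many other classes.

Choose integers $N\ge h$ and $r\ge2$, and put $t=N/h$. Choose rationals $\eta\in(0,3/5]$, $\tau\in(0,1]$ and $v$ with
$$\frac{20t}{\eta}\le v\le\frac{\tau h}{10r}.\tag{4}$$
Set $\delta=\tau/v$ and $\sigma=\eta/(20t)$. There are $N$ *objects* $k$, $h$ *holders* $j$ and $h$ *fillers* $l$, so $K=N+2h$.

| Region | Volume | Beliefs | Label in $y$ |
|---|---|---|---|
| core $C_{kj}$ | $1/h$ | $1-\eta$ on $k$; $\eta$ on $j$ | $j$ |
| decoy $J_k$ | $v$ | $\delta$ on $k$; $\sigma/h$ on each holder; $(1-\delta-\sigma)/h$ on each filler | $k$ |
| home $P_l$ | $tv$ | $4/h$ on $l$; $(1-4/h)/(h-1)$ on each other filler | $l$ |

Table 3. The second construction.

An object that keeps its decoy values its cores less than the holders do. An object that drops its decoy must collect cores from many holders to make up the loss.

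**Proposition 4.** *Under (4), the instance of Table 3 has imbalance at most $5tv$, and*
$$F(y)\le 25/v,\qquad F^*\ge1-\eta-\tau-2/t .$$
*The labeling $y$ is a trap for $r$-limited moves. For any $M$ it is also a trap for $M$-pixel moves at sufficiently high resolution. If $\eta>1/2$, it is the unique MAP labeling.*

Two choices of parameters give the following bounds.

**Proposition 5.** *The labelings below are traps for $r$-limited moves, and can be made traps for $M$-pixel moves for any given $M$.*

*(a) For each $\varepsilon\in(0,1/10]$ there is a constant $C_\varepsilon$ with the following property. Whenever $r\ge2$ and $\min\{R,K/r\}\ge C_\varepsilon$, there is an instance with $K$ classes, imbalance at most $R$ and $F^*\ge1/2-\varepsilon$, whose unique MAP labeling is a trap with*
$$F\le C_\varepsilon\,(1/R+r/K).$$
*If the trap need not be the MAP labeling, the same holds with $F^*\ge1-\varepsilon$.*

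*(b) For all integers $t,r\ge2$ there is an instance with $K=200rt^3(t+2)$ classes, imbalance at most $100t^3$ and $F^*\ge1-4/t$, that has a trap with $F\le2/t^2$.*

Part (a) shows that swaps must involve a constant fraction of all classes to guarantee a constant fraction of the optimal score for every imbalance. Part (b) gives a loss ratio of $\Omega(R^{1/3})$.

### 3.3. The Exact Expected Utility

The traps are not caused by the statistical approximation. Let $U(y)$ be the exact expected mean IoU when the true labels are drawn independently from the $p_i$, with $0/0=0$.

**Proposition 6.** *Fix the parameters of either construction and let $m\to\infty$. Then $U-F\to0$ uniformly over labelings. Start at $y$ and apply any sequence of moves that never decreases $U$, using $M$-pixel moves for Table 2, and $M$-pixel or $r$-limited moves for Table 3. Every labeling reached differs from $y$ in $o(n)$ pixels and has $U=F(y)+o(1)$, uniformly over such sequences.*

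## 4. Matching Guarantees

We now show that no instance is worse than these examples by more than a constant factor.

### 4.1. Score

**Proposition 7.**

*(a) Every local optimum for 1-pixel moves satisfies $F\ge (F^*)^2/(9R)$ and $F\ge1/(5K)$.*

*(b) Every local optimum for $r$-swaps satisfies $F\ge rF^*/(4K)$.*

*(c) If a MAP labeling is a local optimum for 2-swaps, then $F^*\le1/2+2F$.*

Parts (a) and (b), together with Proposition 5(a) at $\varepsilon=1/10$, give the score bounds in the first three rows of Table 1. When $\min\{R,K/r\}$ is bounded, the upper bound there is trivial. Part (c) shows that the constant $1/2$ in Proposition 5(a) cannot be raised.

### 4.2. Loss

An *exact step* selects two classes and performs a 2-swap between them that maximizes $F$.

**Proposition 8.** *There is an absolute constant $C$ such that the following hold.*

*(a) Every local optimum for 1-pixel moves satisfies $1-F\le CR^{1/2}(1-F^*)$.*

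*(b) Every local optimum for 2-swaps satisfies $1-F\le CR^{1/3}(1-F^*)$.*

*(c) Every local optimum for 2-swaps that is reached from a MAP labeling by exact steps satisfies $1-F\le C(1-F^*)$.*

Parts (a) and (b) match Propositions 3 and 5(b). Passing from single pixels to two whole classes lowers the exponent from $1/2$ to $1/3$. Passing to any larger fixed number of classes, or adding expansions, does not lower it further.

### 4.3. A Move That Escapes

The second construction tolerates a class that sheds pixels, and it tolerates a class that collects pixels from everywhere. Letting a class do both in one move is enough to rule out bad local optima on every instance.

**Proposition 9.** *Every local optimum for expansion-shrink moves satisfies $F\ge F^*/3$ and $1-F\le C(1-F^*)$, where $C$ is an absolute constant.*

## 5. Discussions

**Relation to the experiments.** The similar performance of the two methods in [7] agrees with the worst case, where their local optima obey the same bounds. It does not reflect a general absence of bad local optima. Our examples use many classes and large imbalance, so they do not contradict experiments with at most 21 classes.

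Lemma 11 below identifies the obstacle. For a local optimum of 1-pixel moves, the loss is at most $180(1-F^*)$ plus the fraction of classes with inflation above ten. Our constants are not optimized and are too large to certify benchmark results.

**The importance of the block size.** The bound $M$ was introduced in [7] to control running time, but it also changes the guarantee. From the MAP labeling, exact unrestricted swaps achieve a constant loss ratio. With any fixed $M$, the ratio can be of order $R^{1/2}$.

**What we do not determine.** The loss ratios are tight in $R$ alone, and their joint dependence on $R$ and $K$ remains open. For swaps, Lemmas 11 and 12 also bound the ratio by $O(K)$. Our guarantees concern local optima. They do not bound the number of steps needed to reach one or the cost of finding the best expansion-shrink move, and they do not cover the rounding in [7].

## 6. Conclusion

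We have determined the worst-case quality of local search for the IoU decision problem, in terms of both score and loss. Small moves can remain at a score near zero when the optimum is near one. Swaps improve the exponent of the loss ratio once, from $1/2$ to $1/3$, and larger swaps of fixed size do not improve it again. A move in which one class both sheds and collects pixels gives constant-factor guarantees for score and loss.

---

# Supplementary Materials

## A. Proofs for the Constructions

An *allocation* specifies how much of each region receives each label. Allocations form a compact polytope that does not depend on $m$, and $F$ is continuous on it. The *distance* of an allocation from $y$ is the volume whose label differs from that in $y$. We write $\Delta_k$ for the change in $f_k$ relative to $y$.

### A.1. Proof of Proposition 3

For a small class,
$$\gamma_k=1+\frac1{4t},\qquad D_k=1+4t,\qquad f_k=\frac1{4t}.$$
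For a large class, $\gamma_l=D_l=t^2(2-\delta)$ and $f_l\ge1/2$. So the imbalance is at most $2t^2$. Since $\delta>(1-\delta)/b$, the labeling $y$ is the unique MAP labeling.

We claim that on every region the owner has the strictly largest rate. On $P_k$ and $P_l$ the owner's rate is positive and all others are negative. On $J_k$ the owner's rate exceeds $-f_k/D_k$, which is the rate of every other small class, and $-f_k/D_k>-1/(16t^2)$. A large class has $p\le1/16$ on $J_k$. Hence $g_l\le\frac1{16}-\frac{15}{32}<-\frac14$ there, and its rate is below $-1/(8t^2)$. This proves the claim.

At distance $x$ from $y$, each numerator in (2) has absolute value at most $x$, and each denominator is within $x$ of $D_k$. Therefore the sum of the changes over all classes is at most $-cx+O(x^2)$, where $c>0$ and the implied constant depend only on $t$. So $y$ is the unique maximizer within some distance $d_0>0$. It is a trap once $M/m\le d_0$.

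Finally,
$$F(y)\le\frac{N/(4t)+b}{N}\le\frac5t.$$
Giving each small class only $P_k$, and everything else to one large class, yields $f_k\ge1-1/(4t)$ for every small class. The loss of that labeling is at most $(N/(4t)+b)/N\le5/t$. ∎

### A.2. Proof of Proposition 4

By (4) we have $\sigma v\ge1$ and $N\ge h\ge20v\ge400$. Also $\delta,\sigma\le1/20$, so the beliefs are valid. Direct computation gives the following values.

| Class | $\gamma$ | $D$ | $f$ |
|---|---|---|---|
| object | $1-\eta+\tau$ | $1-\eta+v$ | $\tau/(1-\eta+v)$ |
| holder | $t(\eta+\sigma v)$ | $t(1+\sigma v)$ | $\eta/(1+\sigma v)$ |
| filler | $tv(2-\delta-\sigma)$ | at most $3tv$ | between $4/(3h)$ and $4/h$ |

All expected sizes lie in $[2/5,\,2tv]$, which bounds the imbalance. Since $1\le\sigma v$, we have $10t/v\le f_j\le20t/v$ for holders. Hence
$$KF(y)\le N/v+20N/v+4\le25N/v .$$
Giving each object exactly its cores, and everything else to a filler, yields
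$$F^*\ge\frac{t}{t+2}\cdot\frac{1-\eta}{1+\tau}\ge1-\eta-\tau-\frac2t.$$
By (4), $\delta\ge10r/h>1/h$. So $y$ is the unique MAP labeling when $\eta>1/2$.

For an allocation, let $a_k$ be the volume of $J_k$ labeled $k$, and let $c_k$ be the volume of $\bigcup_jC_{kj}$ labeled $k$. Let $\mathcal C$ be the closed set of allocations in which every object satisfies
$$a_k\ge v/2\quad\text{or}\quad c_k\le r/h .$$
Every $r$-limited move from $y$ lands in $\mathcal C$, and so does every $M$-pixel move when $m$ is large. We show that $y$ is the unique maximizer of $F$ on $\mathcal C$.

*Fillers.* On its home, $g_l$ is a positive constant by (2). Elsewhere $p\le1/h$, so
$$g_l\le\frac1h-\frac4{3h}\Big(1-\frac1h\Big)<0 .$$
By (2), $\Delta_l<0$ whenever the label set of $l$ changes.

*Holders.* On its label set, which has volume $t$, the function $g_j$ equals the constant
$$G=f_j\gamma_j/t=\frac{\eta(\eta+\sigma v)}{1+\sigma v}\ge\frac\eta2 .$$
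Also $D_j\le2t\sigma v=\eta v/10$. Elsewhere $p\le1/h\le1/v\le f_j/4$, and so $g_j\le-f_jq/2$.

Suppose $j$ loses volume $x_j$ and gains a set $Y$. By (2),
$$-\Delta_j\ge\frac{Gx_j+\frac12f_j\,q_j(Y)}{D_j+q_j(Y)}\ge\frac{Gx_j}{2D_j}\ge\frac{5x_j}{2v}.$$
The middle inequality uses $Gx_j\le f_j\gamma_j\le f_jD_j$. The first bound also shows that $\Delta_j<0$ whenever the label set of $j$ changes.

*Objects.* On its decoy, $g_k$ equals the constant $f_k\gamma_k/v>0$. On its cores $g_k\le1$, and elsewhere $g_k=-f_k<0$. The numerator in (2) is therefore at most
$$c_k-(1-a_k/v)f_k\gamma_k .$$
If $a_k\ge v/2$, the denominator is at least $v/2$ by (3), so $\Delta_k\le2c_k/v$. If $a_k<v/2$, then $f_k\ge\tau/(2v)$ and $\gamma_k\ge2/5$ give
$$(1-a_k/v)f_k\gamma_k>\frac{\tau}{10v}\ge\frac rh\ge c_k,$$
so $\Delta_k<0$. In both cases $\Delta_k\le2c_k/v$. If $c_k=0$ and the label set of $k$ changes, then $\Delta_k<0$.

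Every core pixel gained by an object is lost by a holder, so $\sum_jx_j\ge\sum_kc_k$. The total change over all classes is thus at most $-\sum_kc_k/(2v)$. This is negative if some $c_k>0$. If all $c_k=0$, every class whose label set changes loses strictly. ∎

### A.3. Proof of Proposition 5

(a) We may assume that $\varepsilon$ is rational. Take
$$h=\lfloor\varepsilon K/8\rfloor,\qquad N=K-2h,\qquad\tau=\varepsilon/3 .$$
Take $\eta=1/2+\varepsilon/3$ for the MAP statement and $\eta=\varepsilon/3$ for the other. For $K\ge16/\varepsilon$ we have $h\ge\varepsilon K/16$ and $6/\varepsilon\le t\le16/\varepsilon$. Put
$$v=\big\lfloor\min\{R/(5t),\ \tau h/(10r)\}\big\rfloor .$$
Then $v\ge c_\varepsilon\min\{R,K/r\}-1$ for some $c_\varepsilon>0$. So (4) holds once $\min\{R,K/r\}$ is large enough in terms of $\varepsilon$. Proposition 4 gives imbalance at most $R$, $F\le25/v$ and $F^*\ge1-\eta-2\varepsilon/3$.

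(b) Apply Proposition 4 with $\eta=\tau=1/t$, $v=20t^2$, $h=200rt^3$ and $N=th$. ∎

### A.4. Proof of Proposition 6

Let $I$ and $W$ be the random intersection and union sizes of a class, counted in pixels. Then $0\le I/W\le1$, $\mathbb EW=D_k\ge\gamma_k$ and $\operatorname{Var}W\le\gamma_k$. Hence
$$\Big|\mathbb E\frac IW-\frac{\mathbb EI}{\mathbb EW}\Big|=\frac{\big|\mathbb E[(I/W)(\mathbb EW-W)]\big|}{\mathbb EW}\le\gamma_k^{-1/2}=O(m^{-1/2}).$$
This proves the uniform convergence.

For Table 2, let $\mathcal C$ be the set of allocations within distance $d_0$ of $y$, and put $d_1=d_0/2$. For Table 3, let $\mathcal C$ be as in A.2, and put $d_1=1/h$. In both cases $\mathcal C$ is compact and $y$ is the unique maximizer of $F$ on it.

For large $m$, every permitted move from a labeling within distance $d_1$ of $y$ lands in $\mathcal C$. For $M$-pixel moves this holds because $M/m\to0$. After an $r$-limited move, each object has either $a_k\ge v-d_1\ge v/2$ or $c_k\le(r-1)/h+d_1=r/h$.

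Fix $d\in(0,d_1]$. By compactness there is $\kappa>0$ such that $F\le F(y)-\kappa$ at all points of $\mathcal C$ at distance at least $d$ from $y$. For large $m$ we have $|U-F|<\kappa/2$, so these points have $U<U(y)$. By induction the sequence stays within distance $d$ of $y$. Since $d$ is arbitrary and $F$ is continuous, the claim follows. ∎

## B. Proof of Proposition 7

From here on we count in pixels. We write $g^+=\max\{g,0\}$ and $g^-=\max\{-g,0\}$, and extend these to sets by summing over pixels.

**Lemma 10.** *Suppose $y_i=j\ne k$ and relabeling $i$ as $k$ does not increase $F$. Then:*

1. $g_k^+(i)/D_k\le2p_i(j)/D_j$.
2. $g_k^+(i)/D_k\le4g_j^+(i)/D_j$.
3. *If $g_j(i)<0$, then $g_k(i)<0$ and $g_j^-(i)/D_j\le f_k/D_k$.*

*Proof.* By (2), the hypothesis says that
$$\frac{g_k(i)}{D_k+q_i(k)}\le\frac{g_j(i)}{D_j-q_i(j)}=f_j-f_j(A_j\setminus\{i\}).$$
The right side is at most $p_i(j)/D_j$ by (3). Since all $\gamma$'s are at least one, $D_k+q_i(k)\le2D_k$ and $D_j-q_i(j)\ge D_j/2$. This gives 1 and 2. If $g_j(i)<0$, both sides are negative, and $g_j^-(i)/D_j\le g_k^-(i)/D_k\le f_k/D_k$. ∎

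If $y$ is a local optimum for 2-swaps, then handing $A_k\setminus S$ to another class cannot help. Therefore
$$f_k(S)\le f_k+f_j\qquad\text{for all }S\subseteq A_k\text{ and }j\ne k.\tag{5}$$
Let $B_1,\dots,B_K$ be the label sets of an optimal labeling. Put $w_i=p_i(y_i)/D_{y_i}$, so that $\sum_iw_i=KF$.

(a) Lemma 10 gives $g_k^+(i)/D_k\le2w_i$ for $k\neq y_i$, and the same is trivially true for $k=y_i$. Let $d_k=(f_k(B_k)-f_k)^+\le1$. By (2), $d_k\le g_k^+(B_k)/\gamma_k$, so $\sum_kd_k/\rho_k\le2KF$. Also $\sum_kD_k\le2n$, so $\sum_k\rho_k\le2KR$. By Cauchy–Schwarz,
$$K^2(F^*-F)^2\le\Big(\sum_k\frac{d_k^2}{\rho_k}\Big)\Big(\sum_k\rho_k\Big)\le4K^2RF .$$
Hence $F^*\le F+2\sqrt{RF}\le3\sqrt{RF}$.

For the second bound, $p_i(k)\le f_k+g_k^+(i)\le f_k+2D_kw_i$. Summing over $k$ gives $1\le KF+4nw_i$. Averaging over $i$ gives $1\le5KF$.

(b) Choose a uniformly random set $Q$ of $r$ classes and a uniformly random $d\in Q$. Let $A_Q=\bigcup_{k\in Q}A_k$. Give $B_k\cap A_Q$ to each $k\in Q\setminus\{d\}$, and the rest of $A_Q$ to $d$. Local optimality and (3) give
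$$\sum_{k\in Q\setminus\{d\}}\frac{p_k(B_k\cap A_Q)}{D_k(B_k)}\le\sum_{k\in Q}f_k .$$
A class $k$ lies in $Q\setminus\{d\}$ with probability $(r-1)/K$. Given this, each pixel lies in $A_Q$ with probability at least $(r-1)/K$. Taking expectations yields $(r-1)^2F^*/K\le rF$. Since $r-1\ge r/2$, the claim follows.

(c) Let $S_k=\{i\in B_k:p_i(k)>1/2\}$. A MAP labeling has $S_k\subseteq A_k$. Read class indices cyclically. By (3) and (5),
$$f_k(B_k)\le f_k(S_k)+\frac{p_k(B_k\setminus S_k)}{D_k(B_k)}\le f_k+f_{k+1}+\frac12 .$$
Average over $k$. ∎

## C. Proof of Proposition 8

Write $L=K(1-F)$, $L^*=K(1-F^*)$ and $\Gamma=\max_k\gamma_k$. We compare $L$ with the ambiguity of the beliefs, defined by
$$\mu_i(k)=\min\{p_i(k),q_i(k)\},\qquad e_k=\frac1{\gamma_k}\sum_i\mu_i(k)\le1,\qquad E=\sum_ke_k .$$
For any set $B$, let $z=q_k(B)+p_k(\mathcal V\setminus B)\ge e_k\gamma_k$. Then $1-f_k(B)=z/D_k(B)\ge z/(\gamma_k+z)\ge e_k/2$. Therefore
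$$E\le2L^*.\tag{6}$$

Let $T_k=\{i:p_i(k)\ge2/3\}$. These sets are disjoint. On $T_k$ we have $q_i(k)=\mu_i(k)$ and $g_k(i)\ge1/3$. Off $T_k$ we have $p_i(k)\le2\mu_i(k)$. Hence
$$q_k(T_k)\le e_k\gamma_k,\qquad q_k(T_k)+p_k(\mathcal V\setminus T_k)\le2e_k\gamma_k.\tag{7}$$
Finally, let
$$H=\{k:\rho_k>10\},\qquad\theta=\min_kf_k/D_k\le1/\Gamma .$$
By (3), every $k\in H$ has $f_k<1/10$.

### C.1. Small Moves

**Lemma 11.** *Every local optimum for 1-pixel moves satisfies*
$$\frac1{D_k}\le\frac{6\mu_i(j)}{D_j}\quad\text{for }i\in T_k\cap A_j,\ j\ne k,\tag{8}$$
$$\sum_k\frac{g_k^-(A_k)}{D_k}\le\theta\,\Gamma E,\tag{9}$$
$$\sum_k\frac{1-f_k}{\rho_k}\le9E,\tag{10}$$
$$\sum_{k\in H}D_k\le11\,\Gamma E.\tag{11}$$
*In particular,*
$$L\le|H|+90E,\qquad\sum_{k\in H}\frac1{\rho_k}\le10E,\qquad\sum_{k\in H}\rho_k\le11RE.\tag{12}$$

*Proof.* Inequality (8) is part 1 of Lemma 10, since $g_k(i)\ge1/3$ and $p_i(j)=\mu_i(j)$.

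For (9), consider a pixel with $g_{y_i}(i)<0$. By part 3 of Lemma 10, it contributes at most $\theta$ to the sum, and $g_k(i)<0$ for every $k$. The latter implies $p_i(k)=\mu_i(k)$ for every $k$, so $\sum_k\mu_i(k)=1$. There are thus at most $\sum_ke_k\gamma_k\le\Gamma E$ such pixels.

For (10), inequality (7) gives $g_k(T_k)\ge p_k(T_k)-q_k(T_k)\ge(1-2e_k)\gamma_k$. Hence
$$(1-2e_k-f_k)\gamma_k\le g_k(T_k)-g_k(A_k)\le|T_k\setminus A_k|+g_k^-(A_k).$$
Divide by $D_k$ and sum over $k$. By (8), $\sum_k|T_k\setminus A_k|/D_k\le6E$. By (9), the last terms sum to at most $E$. The terms $2e_k/\rho_k$ sum to at most $2E$.

For (11), let $Z=\sum_{k\in H}D_k$, so that $\sum_{k\in H}\gamma_k\le Z/10$. Divide the pixels whose label is in $H$ into three groups.

- A pixel in no $T_l$ has $1\le2\sum_l\mu_i(l)$. There are at most $2\Gamma E$ of these.
- The sets $T_l$ with $l\in H$ contain at most $\frac32\sum_{l\in H}\gamma_l\le\frac3{20}Z$ pixels.
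- For a pixel in $T_l\cap A_j$ with $l\notin H$ and $j\in H$, we have $D_l\le10\Gamma$ and $D_j>10\gamma_j$. So (8) gives $1\le6\Gamma\mu_i(j)/\gamma_j$. There are at most $6\Gamma E$ of these.

Since $D_k\le\gamma_k+|A_k|$, we obtain $Z\le Z/4+8\Gamma E$, which proves (11).

The bounds in (12) follow from (10) and (11), using $\rho_k\le10$ outside $H$ and $1-f_k>9/10$ inside $H$. ∎

*Proof of (a).* By Cauchy–Schwarz and (12), $|H|^2\le110RE^2$. So $L\le101\sqrt R\,E\le202\sqrt R\,L^*$. ∎

### C.2. Swaps

Let $y$ be a local optimum for 2-swaps, and let $k_0$ be a class with the smallest $f_k$. By (5),
$$f_k(S)\le2f_k\qquad\text{for all }k\ne k_0\text{ and }S\subseteq A_k.\tag{13}$$
The next lemma lets us absorb the exceptional class $k_0$.

**Lemma 12.** *If $H\ne\emptyset$, then $200E\ge1$.*

*Proof.* Suppose $E<1/200$, and let $k\in H$ have the smallest inflation in $H$.

Take $i\in T_k\setminus A_k$, with label $j$. Part 2 of Lemma 10 gives $g_j(i)>0$, so $f_j<p_i(j)/q_i(j)\le1/2$. If $j\notin H$, then $(1-f_j)/\rho_j>1/20>9E$, contradicting (10). So $j\in H$ and $\rho_j\ge\rho_k$. Summing (8) over these pixels gives $|T_k\setminus A_k|/D_k\le6E/\rho_k$, that is, $|T_k\setminus A_k|\le6E\gamma_k$. With (7), the set $S=T_k\cap A_k$ therefore has $f_k(S)\ge1-8E$.

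By (3) and (11), $|A_k|\le D_k\le11\Gamma E<\Gamma$. Since $\gamma_k\le D_k$, a class $l$ with $\gamma_l=\Gamma$ is different from $k$. Hand $A_k\setminus S$ to $l$. By (2), class $l$ loses at most $|A_k|/\Gamma\le11E$. Class $k$ gains at least $9/10-8E$. This is an improving 2-swap, a contradiction. ∎

*Proof of (b).* Put $s=20R^{1/3}$ and
$$\mathcal G=\{k\in H\setminus\{k_0\}:\ e_k\le1/s,\ \rho_k\le s^2\}.$$
By the definition of $E$ and by (12),
$$|H\setminus\mathcal G|\le1+sE+11RE/s^2\le1+2sE .$$
It remains to bound $|\mathcal G|$, and we may assume that $\mathcal G\ne\emptyset$. For $k\in\mathcal G$, (13) and (7) give
$$p_k(T_k\cap A_k)\le2f_k(1+e_k)\gamma_k\le2.1f_k\gamma_k.\tag{14}$$

*Step 1: $\theta$ is small.* For $k\in\mathcal G$, (7) and (14) give
$$f_k\rho_k=p_k(A_k)/\gamma_k\le2e_k+2.1f_k .$$
As $\rho_k>10$, it follows that $f_k\le3/(s\rho_k)$. Let $\hat\rho=\max_{k\in\mathcal G}\rho_k$. Using the class that attains this maximum,
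$$\theta\,\Gamma\le\frac{3R}{s\hat\rho^2}\le\frac{s^2}{\hat\rho^2}.\tag{15}$$

*Step 2: each class in $\mathcal G$ has lost many of its surest pixels.* For $k\in\mathcal G$ let $X_k=\{i:q_i(k)\le4/s\}\subseteq T_k$. Off $X_k$ we have $p_i(k)\le(s/4)\mu_i(k)$, so $p_k(X_k)\ge3\gamma_k/4$. By (14), $p_k(X_k\cap A_k)\le\gamma_k/4$. Hence $|X_k\setminus A_k|\ge\gamma_k/2$.

*Step 3: those pixels belong to classes of low score.* Take $i\in X_k\setminus A_k$, with label $j$. Since $q_i(k)\le1/5$ and $f_k<1/10$, we have $g_k(i)\ge3/4$. Part 2 of Lemma 10 gives
$$\frac{3}{4D_k}\le\frac{4g_j^+(i)}{D_j}.$$
In particular $g_j(i)>0$, so $f_j<p_i(j)/q_i(j)\le5/s\le1/4$.

Let $\mathcal J=\{j:f_j<5/s\}$. Sum the last display over the disjoint sets $X_k\setminus A_k$, $k\in\mathcal G$. Using $g_j^+(A_j)=f_j\gamma_j+g_j^-(A_j)$, we obtain
$$\frac38\sum_{k\in\mathcal G}\frac1{\rho_k}\le4\sum_{j\in\mathcal J}\Big(\frac{f_j}{\rho_j}+\frac{g_j^-(A_j)}{D_j}\Big)\le4\Big(\frac{60}s+\frac{s^2}{\hat\rho^2}\Big)E .$$
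The last step uses $f_j\le\frac{20}{3s}(1-f_j)$ for $j\in\mathcal J$, together with (10), (9) and (15).

*Step 4: counting.* We have $|\mathcal G|\le\hat\rho\sum_{k\in\mathcal G}1/\rho_k$. If $\hat\rho\le s$, then (12) gives $|\mathcal G|\le10sE$. Otherwise $s<\hat\rho\le s^2$, and Step 3 gives
$$|\mathcal G|\le11\Big(\frac{60\hat\rho}s+\frac{s^2}{\hat\rho}\Big)E\le671sE .$$
Thus $|H|\le1+673sE$, and Lemma 12 turns this into $|H|\le(200+673s)E$. Now (12) and (6) give $L=O(R^{1/3})L^*$. ∎

### C.3. Exact Steps from the MAP Labeling

*Proof of (c).* Define sets that depend only on the beliefs:
$$S_k=\Big\{i:\ p_i(k)\ge\tfrac9{10},\ \ \frac{p_i(j)}{\gamma_j}<\frac1{4\gamma_k}\text{ for all }j\ne k\Big\},$$
$$Y_k=\{i:p_i(k)\ge\tfrac9{10}\}\setminus S_k .$$
Each $i\in Y_k$ has $1/\gamma_k\le4\sum_j\mu_i(j)/\gamma_j$. The $Y_k$ are disjoint, so $\sum_k|Y_k|/\gamma_k\le4E$. Whenever $p_i(k)<9/10$, we have $p_i(k)\le9\mu_i(k)$. Therefore
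$$1-f_k(S_k)\le9e_k+|Y_k|/\gamma_k,$$
and these quantities sum to at most $13E$. Call $k$ *safe* if $f_k(S_k)\ge9/10$. At most $130E$ classes are not safe.

We claim that $S_k\subseteq A_k$ for every safe $k$ throughout the search. This holds at a MAP labeling. Consider an exact step on a safe class $k$ and another class $j$. Giving $S_k$ to $k$ and their remaining pixels to $j$ is feasible, so $f_k+f_j\ge9/10$ after the step.

Suppose some $i\in S_k$ now has label $j$. Relabeling it as $k$ cannot increase $F$, so Lemma 10 applies, with $g_k(i)\ge4/5$. Part 2 gives $g_j(i)>0$, hence $f_j<1/9$. Then $f_k>3/4$, and $D_k<4\gamma_k/3$ by (3). Part 1 gives
$$\frac{p_i(j)}{\gamma_j}\ge\frac{g_k(i)}{2D_k}>\frac3{10\gamma_k},$$
which contradicts $i\in S_k$. This proves the claim.

At the final local optimum, (13) gives $f_k\ge9/20$ for every safe $k\ne k_0$, so these classes are not in $H$. Thus $|H|\le130E+1$, and $|H|\le330E$ by Lemma 12. By (12) and (6), $L\le420E\le840L^*$. ∎

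## D. Proof of Proposition 9

For classes $k\ne\beta$ and any set $B$, consider the expansion-shrink move that makes $B$ the label set of $k$ and hands $A_k\setminus B$ to $\beta$. Class $\beta$ loses at most $f_\beta$. By (3), each other class $j\ne k$ loses at most $p_j(B\cap A_j)/D_j$. Local optimality therefore gives
$$f_k(B)\le f_k+f_\beta+\sum_{i\in B\setminus A_k}w_i.\tag{16}$$

For the score, take $B=B_k$ and $\beta=k+1$ cyclically. Summing over $k$ gives $KF^*\le3KF$.

For the loss, note that every 2-swap is an expansion-shrink move, so Lemmas 11 and 12 apply. For $k\in H\setminus\{k_0\}$, take $B=T_k$ and $\beta=k_0$ in (16). We have $f_{k_0}\le f_k<1/10$, and $f_k(T_k)\ge1-2e_k$ by (7). For $i\in T_k\setminus A_k$ we also have $w_i\le\mu_i(y_i)/\gamma_{y_i}$. Hence
$$\frac45\le2e_k+\sum_{i\in T_k\setminus A_k}\frac{\mu_i(y_i)}{\gamma_{y_i}} .$$
Summing over these $k$ gives $|H|\le1+4E$, and so $|H|\le204E$ by Lemma 12. By (12) and (6), $L\le294E\le588L^*$. ∎
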